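# List Decoding Can Fail Where Successive Cancellation Succeeds: Polar Subcodes with a Fixed Frozen Vector on Asymmetric Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Li, Xing, and Shen proved that polar codes achieve the symmetric capacity under successive cancellation list (SCL) decoding. Their result holds on average over the frozen vector, and for each frozen vector when the channel is symmetric. We show that these qualifications are needed even for codes that the successive cancellation (SC) decoder decodes reliably. Take any binary-input discrete memoryless channel that remains asymmetric after outputs with equal likelihood ratios are merged. Fix a positive rate below the symmetric capacity, $\beta<1/2$, and $\gamma<1$. For large $N$, one can freeze $o(N)$ further indices of the polar code of length $N$ and choose the frozen vector so that SC errs with probability at most $2^{-N^\beta}$, while SCL loses the transmitted message with probability tending to one for every list size from $2$ to $2^{N^\gamma}$. On all other binary-input discrete memoryless channels, we prove that a list of size $L$, with lexicographic tie breaking, multiplies the SC error probability by at most $1+1/L$.**

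## I. INTRODUCTION AND PRELIMINARIES

Let $W:\{0,1\}\to\mathcal Y$ be a binary-input discrete memoryless channel (B-DMC) with finite output alphabet, symmetric capacity $I(W)$, and Bhattacharyya parameter $Z(W)$. Throughout, $N=2^n$.

We label indices and channel positions by strings in $\{-,+\}^n$. Indices are ordered lexicographically, with $-$ before $+$, and are identified with their ranks $1,\dots,N$. We write $h(s)$ for the number of plus signs in $s$, and $s\succeq p$ if $s$ has a plus wherever $p$ does. Up to a permutation of the positions, Arıkan's encoder [1] is the involution

$$x_p=\bigoplus_{s\succeq p}u_s .$$

Let $W_N(y|u)=\prod_pW(y_p|x_p)$. The synthetic channel $W^s$ is obtained from $W$ by applying the polar transforms named in $s$ from left to right. For every B-DMC $V$ we have [1]

$$Z(V^+)=Z(V)^2,\qquad Z(V^-)\le 2Z(V)-Z(V)^2. \tag{1}$$

*Definition 1*: A coset code is given by an information set $\mathcal A$ and a frozen vector $u_{\mathcal A^c}$. The message $u_{\mathcal A}$ is uniform. A polar set of rate $R$ is a set of $\lfloor NR\rfloor$ indices with the smallest values of $Z(W^s)$.

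*Definition 2* [3], [4]: Given the output $y$, the likelihood of a path $\hat u_1^i$ is

$$\Pi(\hat u_1^i)\triangleq\sum_{\hat u_{i+1}^N}W_N(y|\hat u_1^N).$$

The SCL decoder with list size $L$ starts from the empty path. At a frozen index it appends the frozen bit to each path. At an information index it extends each path in both ways and keeps the $L$ most likely extensions, or all of them if there are at most $L$. It outputs the most likely path on the final list. Ties go to the lexicographically smaller path. The case $L=1$ is the SC decoder.

As in [4], $\bar e(N,L,\mathcal A,u_{\mathcal A^c})$ denotes the average error probability, and $P_e(N,L,\mathcal A,u_{\mathcal A^c})$ the probability that the transmitted path is missing from the final list. Thus $\bar e\ge P_e$. Omitting the last argument means averaging over all frozen vectors.

We recall two results.

*Theorem 1* [1], [2]: For each fixed $\delta\in(0,1)$, the fraction of indices with $Z(W^s)\le\delta$ tends to $I(W)$. The fraction with $Z(W^s)\le2^{-N^\beta}$ tends to $I(W)$ if $0<\beta<1/2$. It tends to $0$ if $\beta>1/2$ and $I(W)<1$.

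*Theorem 2* [4]: For every B-DMC,

$$\bar e(N,L,\mathcal A)\le2\sum_{s\in\mathcal A}Z(W^s).$$

If $W$ is symmetric, then for every frozen vector,

$$\bar e(N,L,\mathcal A,u_{\mathcal A^c})\le2L\sum_{s\in\mathcal A}Z(W^s).$$

Li, Xing, and Shen [4] deduce that SCL decoding achieves $I(W)$, and conclude that it can take the place of SC decoding. They also point out that their proof does not compare the error probabilities of the two decoders. Later work studies the list size needed to approach maximum-likelihood decoding [5], the loss of the correct path [6], [7], and a sampling substitute for the list [8]. It is often taken for granted that a larger list can only help; see, for example, [8, Sec. II-B].

This paper determines the channels on which a coset code that is reliable under SC must also be reliable under SCL.

- If the channel is symmetric after outputs with equal likelihood ratios are merged, a list of size $L$ costs at most a factor $1+1/L$. The same holds on every channel after averaging over the frozen vector.
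- On every other channel, there are polar subcodes with a specially chosen frozen vector whose error probability is at most $2^{-N^\beta}$ for $L=1$ and tends to one for all $2\le L\le2^{N^\gamma}$. Here $\beta<1/2$ and $\gamma<1$ are arbitrary, and only $o(N)$ indices are removed from the polar set.

We know of no earlier sequence of codes that SC decodes reliably and SCL does not.

The separation comes from the fact that $\Pi$ treats future frozen bits as uniform. On an asymmetric channel, those bits can change the distribution of the decoder's log-likelihood ratios (LLRs). We show that they can make an LLR take almost any prescribed value, even one of the wrong sign. We then place wrong LLRs at frozen indices. The SC decoder ignores them, whereas the SCL decoder counts them against the true path.

Several tools are borrowed. The causal revelation of frozen bits, and the counting of paths by their posterior probabilities, follow Coşkun and Pfister [5]. Fixing code bits by freezing an upward closed set is the usual method of shortening [9]. Our error suppression step is in the spirit of Moore and Shannon [10], and Proposition 4 is a version of the recursion in [2]. A decoder that ignores future frozen bits is in effect mismatched; mismatched SC decoding is studied in [11].

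Section II proves the factor $1+1/L$. Section III states the main theorem and shows how frozen bits control LLRs. Section IV constructs the codes and proves the main theorem. Section V gives extensions and concludes.

## II. SYMMETRIC CHANNELS

In this section we compare the two decoders directly. For an input $x$ and the resulting output $y$, define the signed LLR

$$\ell\triangleq\ln\frac{W(y|x)}{W(y|x\oplus1)}\in(-\infty,\infty].$$

*Definition 3*: $W$ is *LLR-symmetric* if $\ell$ has the same distribution for $x=0$ and for $x=1$. Otherwise $W$ is *asymmetric*.

Equivalently, $W$ is LLR-symmetric if merging outputs with equal likelihood ratios produces a symmetric channel. Every binary-output channel of positive capacity other than a binary symmetric channel is asymmetric.

*Theorem 3*: For every B-DMC and all $N,L,\mathcal A$,

$$\bar e(N,L,\mathcal A)\le\Big(1+\frac1L\Big)\bar e(N,1,\mathcal A).$$

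If $W$ is LLR-symmetric, the same inequality holds for each frozen vector.

*Proof*: Let $U_1^N$ be uniform. Let $\mathcal F_i$ be generated by the channel output and the frozen bits with index at most $i$. The SC path $\hat U_1^i$ and the list at step $i$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the posterior probability of a path compatible with these frozen bits is proportional to its likelihood.

Let $\sigma$ be the first step at which the SC path is not on the list, with $\sigma=\infty$ if there is no such step. On $\{\sigma=i\}$, there are $L$ other paths at least as likely as $\hat U_1^i$. Hence $\Pr(\hat U_1^i=U_1^i\mid\mathcal F_i)\le1/(L+1)$ on this event. Summing over $i$ gives

$$\Pr(\sigma<\infty)\le\Big(1+\frac1L\Big)\Pr(\text{SC errs},\ \sigma<\infty).$$

The event $\{\sigma=\infty\}$ belongs to $\mathcal F_N$, and on it the SCL output is at least as likely as the SC output. Therefore

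$$\Pr(\text{SCL errs},\ \sigma=\infty)\le\Pr(\text{SC errs},\ \sigma=\infty).$$

Adding the two inequalities proves the first claim.

Now let $W$ be LLR-symmetric. The vector $(\ell_p)$ is then independent of the transmitted vector $u$. The ratio $\Pi(u_1^i\oplus e_1^i)/W_N(y|u)$ depends only on $e_1^i$ and $(\ell_p)$. A tie between two candidates is settled at the first index where they differ, which is an information index. So the error event is determined by $(\ell_p)$ and $u_{\mathcal A}$, and its probability does not depend on the frozen vector. ∎

*Remark*: The error probability of a synthetic channel is at most half its Bhattacharyya parameter. Theorem 3 therefore replaces both constants $2$ and $2L$ in Theorem 2 by $(L+1)/(2L)$, for lexicographic tie breaking.

## III. ASYMMETRIC CHANNELS

Our main result is the following.

*Theorem 4*: Let $W$ be an asymmetric B-DMC. Fix $0<R<I(W)$, $0<\beta<1/2$, and $0<\gamma<1$, and let $\mathcal P$ be a polar set of rate $R$. For all sufficiently large $N$, there are a set $\mathcal A\subseteq\mathcal P$ with $|\mathcal P\setminus\mathcal A|=o(N)$ and a frozen vector $u_{\mathcal A^c}$ such that

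$$\bar e(N,1,\mathcal A,u_{\mathcal A^c})\le2^{-N^\beta}$$

and

$$P_e(N,L,\mathcal A,u_{\mathcal A^c})\ge1-2^{-n^2/2}\qquad\text{for all }2\le L\le2^{N^\gamma}.$$

Both bounds hold for every way of breaking ties.

The rest of this section builds the LLRs needed in the proof. We assume from now on that $W$ is asymmetric.

A *node* is a finite string $s$ of signs. A *block* for $s$ consists of $2^{|s|}$ channel uses, labeled by the strings $p$ of length $|s|$. It carries the bits $v_{s'}=\bigoplus_{p\succeq s'}x_p$ for $|s'|=|s|$, and has the signed LLR

$$\lambda_s\triangleq\ln\frac{W^s(y,v_{<s}\,|\,v_s)}{W^s(y,v_{<s}\,|\,v_s\oplus1)}\in(-\infty,\infty].$$

In a code of length $N$, the positions $pq$ with a fixed suffix $q\in\{-,+\}^{n-|s|}$ form a block. We write $v_s(q)$ and $\lambda_s(q)$ for its variables, so that

$$v_s(q)=\bigoplus_{\tau\succeq q}u_{s\tau}. \tag{2}$$

A block for $s-$ or $s+$ consists of two blocks for $s$. If their signed LLRs are $\lambda$ and $\lambda'$, the SC recursion [1] reads

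$$\lambda_{s-}=\lambda\boxplus\lambda',\qquad\lambda_{s+}=\lambda+\lambda', \tag{3}$$

where $\tanh\frac{\lambda\boxplus\lambda'}2=\tanh\frac\lambda2\tanh\frac{\lambda'}2$. Since $e^{-(\lambda\boxplus\lambda')}=(e^{-\lambda}+e^{-\lambda'})/(1+e^{-\lambda-\lambda'})$, we have

$$e^{-(\lambda\boxplus\lambda')}\le e^{-\lambda}+e^{-\lambda'},\qquad 0\le\min(|\lambda|,|\lambda'|)-|\lambda\boxplus\lambda'|\le\ln2, \tag{4}$$

the second statement applying when the minimum is finite.

For a B-DMC $V$, write $V(y|x)=P(y)(1+(-1)^x\Delta(y))$ and set $M_j(V)\triangleq\sum_yP(y)\Delta(y)^j$. Then $M_1=0$, and $Z(V)\le\sqrt{1-M_2(V)}$ by Jensen's inequality. The variable $D=\tanh(\ell/2)=(-1)^x\Delta(y)$ satisfies

$$\mathbb E[D^j\mid x]=(-1)^{jx}M_j+(-1)^{(j+1)x}M_{j+1}. \tag{5}$$

Hence $V$ is asymmetric if and only if $M_j\ne0$ for some odd $j\ge3$. In that case some output has $0<|\Delta|<1$, so $0<I(V)<1$ and $1=M_0>M_2>M_4>\cdots$.

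First we move the asymmetry into the third moment. The symbol $-^k$ denotes $k$ minus signs.

*Proposition 1*: $M_3(W^{-^k+})>0$ for all sufficiently large $k$.

*Proof*: Put $K=2^k$ and $M_j=M_j(W)$. Let $z$ be a product of $K$ independent copies of $\Delta(Y)$, with $Y\sim P$. This is the variable $\Delta$ of $W^{-^k}$, and $\mathbb Ez^j=M_j^K\ge0$. Let $b$ be an independent copy of $z$ multiplied by a fair random sign.

The plus transform gives the pair $(b,z)$ the weight $1+bz$ and the value $\Delta=(b+z)/(1+bz)$. Thus

$$M_3(W^{-^k+})=\mathbb E\,\frac{(z+b)^3}{(1+bz)^2},$$

where the fraction is read as $z+b$ if $|b|=1$.

Let $\rho$ be the largest value of $|\Delta|$ below $1$. Either $|b|=1$ or $|b|\le\rho$, so we may expand in powers of $z$. The even powers vanish on averaging over the sign of $b$, and $\mathbb Ez=0$. We obtain

$$M_3(W^{-^k+})=\sum_{j\ge3,\ j\text{ odd}}c_jM_j^K,$$

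where

$$\begin{aligned}c_j&=\mathbb E\big[b^{j-3}(1-b^2)^2\big(j-2-(j+1)b^2\big)\big]\\&=(j-2)M_{j-3}^K-3(j-1)M_{j-1}^K+3jM_{j+1}^K-(j+1)M_{j+3}^K.\end{aligned}$$

The first expression is positive whenever $(j-2)/(j+1)>\rho^2$. For each of the finitely many other $j$, the second expression is positive for large $K$, because the even moments decrease strictly. Finally, some $M_j^K$ with odd $j\ge3$ is positive. ∎

Fix such a $k$ and an integer $a\ge1$, and put

$$s_0\triangleq -^k\,{+}\,-^a,\qquad d\triangleq|s_0|=k+1+a.$$

Call a string of length at least $d$ *marked* if its symbols in places $k+2,\dots,d$ are all plus. A fraction $2^{-a}$ of all positions is marked. These are the positions that the frozen vector will control.

*Definition 4*: Let $s$ be a node beginning with $s_0$. A *plan* for $s$ is a probability distribution for the inputs at the marked positions of a block. The other inputs are independent uniform bits. Let $\mathcal Q(s)$ be the set of distributions of $\lambda_s$ that arise from plans.

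*Definition 5*: A finite family of distributions on $[-\infty,\infty]$ is *$z$-forgeable* if there are nodes $s_1,s_2,\dots$ beginning with $s_0$ such that

i) $\limsup_j Z(W^{s_j})\le z$;

ii) each member of the family is the weak limit of some sequence $Q_j\in\mathcal Q(s_j)$.

We identify random variables with their distributions. All combinations below are of independent variables, and each occurrence of $\xi$ is a new fair sign. We use three rules, in which $J$ is a power of two.

R1) A termwise weak limit of $z_j$-forgeable families, with $z_j\to z$, is $z$-forgeable.

R2) If $\mathcal S$ is $z$-forgeable, then any finite family of variables $X_1\boxplus\cdots\boxplus X_J$ with $X_i\in\mathcal S$ is $(1-(1-z)^J)$-forgeable.

R3) If $\mathcal S$ is $z$-forgeable, then any finite family of variables $X_1+\cdots+X_J$ with $X_i\in\mathcal S$ is $z^J$-forgeable, provided that in each sum at most one term can be infinite.

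Rule R1 follows by a diagonal argument. Rules R2 and R3 follow from (1), (3), and the continuous mapping theorem, using independent plans on the sub-blocks.

Second, we show that every LLR value can be forged, while the synthetic channel itself is nearly perfect.

*Proposition 2*: Every finite family of real constants is $0$-forgeable.

*Proof*: *Step 1: There are arbitrarily small $c>0$ for which $\{c,\ \xi\cdot\infty\}$ is $e^{-c/4}$-forgeable.*

Let $V=W^{-^k+}$. A block for $s_0$ consists of $2^a$ blocks for $-^k+$, of which only the last is marked. Give that one a uniform input conditioned on $v_{-^k+}=0$, or on $v_{-^k+}=1$. By (3) and (5), under these two plans $D=\tanh(\lambda_{s_0}/2)$ satisfies

$$\mathbb ED=\mu,\qquad\mathbb ED^2=\mu(1\pm\eta),$$

where $\mu=M_2(V)^{2^a}$ and $\eta=M_3(V)/M_2(V)$. Both numbers lie in $(0,1)$. Under either plan, $0<|D|<1$ with positive probability. Hence $\mathbb E|D|^3\le\vartheta\,\mathbb ED^2$ for a constant $\vartheta<1$.

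Fix $c_0>0$. For large $K=2^t$, choose $J=2^j$ with $c_0\le2J\mu^K<2c_0$. Pass to a subsequence on which $2J\mu^K\to c\in[c_0,2c_0]$, and fix $v\ge0$.

At the node $s_0-^t$, use the first plan on all $K$ sub-blocks with probability $\pi=\frac v{2c}(1+\eta)^{-K}$. Otherwise use the second plan on all of them. The variable $D$ of this node satisfies

$$\mathbb ED=\mu^K,\qquad\mathbb ED^2=\mu^K\big[\pi(1+\eta)^K+(1-\pi)(1-\eta)^K\big],\qquad\mathbb E|D|^3\le\vartheta^K\mathbb ED^2.$$

Therefore $2J\,\mathbb ED\to c$, $4J\operatorname{Var}D\to v$, and $J\,\mathbb E|D|^3\to0$. By Lyapunov's theorem, or Chebyshev's inequality if $v=0$, a sum of $J$ independent copies of $2D$ converges to the Gaussian $\mathcal N(c,v)$.

With probability at least $1-8J\,\mathbb E|D|^3$, all $J$ copies have $|D|\le1/2$. In this range $|2\operatorname{artanh}D-2D|\le|D|^3$. So the signed LLR at the node $s_0-^t+^j$ has the same Gaussian limit. The Bhattacharyya parameter of this node is at most $(1-\mu^K)^{J/2}\to e^{-c/4}$.

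The nodes do not depend on $v$, so $\{c,\mathcal N(c,v)\}$ is $e^{-c/4}$-forgeable. Let $v\to\infty$ and apply R1.

*Step 2: Every finite family consisting of $\xi\cdot\infty$ and constants in $[0,\infty]$ is $0$-forgeable.*

Let $c^{(j)}$ be the $\boxplus$-combination of $j$ copies of $c$. It is of order $c^j$ as $c\to0$. By Step 1 and R2 with $J=4$, the family

$$\{c^{(4)},\ \xi c^{(3)},\ \xi\cdot\infty\}$$

is $z$-forgeable, where $1-z=(1-e^{-c/4})^4$. Apply R3 with $J\in[c^{-5},2c^{-5})$. Then $z^J\to0$ as $c\to0$.

For a finite $x\ge0$, take $\lfloor x/c^{(4)}\rfloor=O(c^{-4})$ terms equal to $c^{(4)}$ and the rest equal to $\xi c^{(3)}$. The mean of the sum tends to $x$, and its variance is $O(c)$. Replacing one term by $\xi\cdot\infty$ gives $\xi\cdot\infty$. Now R1 proves the claim for finite constants, and a second use of R1 adds $+\infty$.

*Step 3: Negative constants.*

Let $\mathcal C$ be a collection that contains the variables of Step 2 and whose finite subfamilies are all $0$-forgeable. We may adjoin to $\mathcal C$ the $\boxplus$-combination of two members, the sum of two real-valued members, or a weak limit of members, and keep this property. Indeed, R2 and R3 carry the other members along unchanged, because $X\boxplus\infty=X+0=X$.

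In this way we adjoin $\xi x=(\xi\cdot\infty)\boxplus x$ for any $x\ge0$, and then

$$Y=\tfrac12\ln\tfrac73+\tfrac12\xi\ln21.$$

The variable $\tanh(Y/2)$ equals $3/4$ or $-1/2$ with equal probability. Its odd moments $\kappa_j=\frac12[(3/4)^j-(1/2)^j]$ are positive. We have $\kappa_3=19/128$, and $\kappa_j\le1/8$ for all other odd $j$.

Let $Y_K$ be the $\boxplus$-combination of $K$ copies of $Y$. For any odd power series $f(z)=\sum f_jz^j$ with bounded coefficients, dominated convergence gives

$$\mathbb Ef\big(\tanh(Y_K/2)\big)=\sum_jf_j\kappa_j^K=\kappa_3^K\,(f_3+o(1)). \tag{6}$$

Put $X=Y_K+\xi\ln3$. Then $\mathbb E\tanh^3(X/2)$ is the left side of (6), with $f$ the odd part of

$$\Big(\frac{z+1/2}{1+z/2}\Big)^3=\Big(\frac12+\frac34z-\frac38z^2+\frac3{16}z^3-\cdots\Big)^3.$$

Here $f_3=\frac9{64}-\frac{54}{64}+\frac{27}{64}<0$. Fix $K$ so large that $\mathbb E\tanh^3(X/2)<0$.

Next put $X'=X\boxplus Y_{K'}$, and apply (6) with $f_j=\frac2j\,\mathbb E\tanh^j(X/2)$ for odd $j$. This gives $\mathbb EX'<0$ for large $K'$. The variable $X'$ is bounded, so sums of its copies converge to $-\infty$. We may therefore adjoin $-\infty$, and then $-x=(-\infty)\boxplus x$ for any $x\ge0$. ∎

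Third, we make the forgery reliable. Some care is needed because a failed forgery can have an infinite LLR, as on a Z-channel.

*Proposition 3*: There is a constant $C\ge1$ with the following property. For every large $n$, there are a node $w$ beginning with $s_0$, of length $O(\log^2n)$, a number $T\ge n^2$, and two plans for $w$, indexed by $\sigma=\pm1$, such that

i) under plan $\sigma$, we have $T\le\sigma\lambda_w\le\frac32T$ with probability at least $1-2^{-n^2}$;

ii) $\lambda_w\ge-CT$ with probability one, for every input;

iii) $Z(W^w)\le2^{-n^2}$.

*Proof*: Let $J_t=2^{t+4}$ and $S_t=J_0\cdots J_{t-1}$, with $S_0=1$. Define

$$\alpha_0=99,\qquad\alpha_{t+1}=\alpha_t-\frac1{S_t}-\frac{202}{J_t}.$$

Then $\alpha_t\ge99-2-202/8>70$ for all $t$. We construct nodes $w^{(t)}$ and two plans for each, such that under plan $\sigma$,

$$\alpha_tS_t\le\sigma\lambda_{w^{(t)}}\le101S_t \tag{7}$$

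except with probability $\epsilon_t=2^{-2^t-2t-11}$. Proposition 2, applied to $\{100,-100\}$, provides $w^{(0)}$ and its plans, with $Z(W^{w^{(0)}})\le1/4$.

Let $w^{(t+1)}=w^{(t)}\,{-}\,+^{t+4}$. Its signed LLR is a sum of $J_t$ terms $\lambda\boxplus\lambda'$. To form plan $\sigma$, use the previous plan $\sigma$ for each $\lambda$ and the previous plan $+1$ for each $\lambda'$, all independently.

Suppose that at most one of these $2J_t$ variables violates its bound (7). By (4), every term has magnitude at most $101S_t$. All but at most one have sign $\sigma$ and magnitude at least $\alpha_tS_t-1$. Hence $\sigma\lambda_{w^{(t+1)}}$ is at most $101S_{t+1}$ and at least

$$(J_t-1)(\alpha_tS_t-1)-101S_t\ge\alpha_{t+1}S_{t+1}.$$

Two or more violations have probability at most $2J_t^2\epsilon_t^2=\epsilon_{t+1}$. This completes the induction.

The variable $\lambda_{w^{(0)}}$ has finitely many possible values, so it is at least $-\Lambda$ for some finite $\Lambda>0$. If $\lambda\boxplus\lambda'$ is negative, it is at least its negative argument. Thus $\lambda_{w^{(t)}}\ge-\Lambda S_t$. Also, (1) shows that each stage at least squares the Bhattacharyya parameter, so $Z(W^{w^{(t)}})\le2^{-2^t}$.

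Take $t=\lceil2\log_2n\rceil$, $w=w^{(t)}$, $T=70S_t$, and $C=\max(1,\Lambda)$. The length of $w$ is $O(t^2)$, and $S_t\ge2^t\ge n^2$. ∎

## IV. CONSTRUCTION OF THE CODES

In this section we prove Theorem 4. We begin with a bound that does not require the LLRs to be matched to their true distributions. For a string $\tau$, define

$$\omega(\tau)\triangleq\sum_{j:\ \tau_j=-}2^{-h(\tau_1\cdots\tau_j)}.$$

Clearly $\omega(\tau)\le|\tau|$. The mean of $\omega$ over all strings of a given length is at most $\sum_{j\ge1}\frac12(\frac34)^{j-1}=2$.

*Proposition 4*: Let $s\tau$ be an index with $\omega(\tau)\le\chi-1$.

i) If $Z(W^s)\le2^{-\chi}$, then $Z(W^{s\tau})\le2^{-2^{h(\tau)}}$.

ii) Suppose the variables $\lambda_s(q)$ are independent, and $\mathbb Ee^{-\theta\lambda_s(q)}\le2^{-\chi}$ for all $q$ and some $\theta\in(0,1]$. Then $\Pr(\lambda_{s\tau}\le0)\le2^{-2^{h(\tau)}}$.

*Proof*: By (4), $e^{-\theta(\lambda\boxplus\lambda')}\le e^{-\theta\lambda}+e^{-\theta\lambda'}$. So a common upper bound on $\mathbb Ee^{-\theta\lambda}$ is squared by a plus step and doubled by a minus step. By (1), the same is true of an upper bound on $Z$. After the steps of $\tau$, the bound is $2^{-2^{h(\tau)}(\chi-\omega(\tau))}$. Markov's inequality gives ii). ∎

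We now choose the parameters. Fix $\epsilon\in(0,1)$ and $\beta'\in(\beta,1/2)$. Fix $\alpha\in(1/2,1)$ whose binary entropy $H(\alpha)$ exceeds $\gamma$, and put $\chi=1+2/\epsilon$.

Choose $k$ as in Proposition 1, with $2^{-k}\le\epsilon$. By Theorem 1, we can then choose $a$ so that $2^{-a}\le\epsilon$ and at least a fraction $I(W)-\epsilon$ of the nodes $s$ of length $d$ satisfy

$$Z(W^s)\le2^{-2^{k+1}-\chi}. \tag{8}$$

Let $\mathcal G$ be the set of indices $s\tau$, with $|s|=d$, such that

- $s$ satisfies (8), is unmarked, and does not begin with $-^k$;
- $\omega(\tau)\le\chi-1$ and $h(\tau)\ge\beta'n$.

Take $w$ and $T$ from Proposition 3. Put $r=n-|w|-3=n-o(n)$ and $h_0=\lceil\alpha r\rceil$. Let $w_1=w{-}{-}{-}$ and $w_2=w{+}{+}{+}$. Define

$$\mathcal D\triangleq\{w_1\tau:\ |\tau|=r,\ h(\tau)\ge h_0+4\},\qquad i^*\triangleq w_2\tau^*,$$

where $\tau^*$ is any string of length $r$ with $h(\tau^*)=h_0$. The information set is

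$$\mathcal A\triangleq\mathcal D\cup\{i^*\}\cup(\mathcal P\cap\mathcal G).$$

It contains no marked index. In decoding order, $\mathcal D$ comes first, then $i^*$, and then $\mathcal P\cap\mathcal G$. The indices of $\mathcal D$ will fill the list with wrong paths, and the true path will be discarded at $i^*$.

*Proposition 5*: For large $N$, we have $\mathcal A\subseteq\mathcal P$, $|\mathcal P\setminus\mathcal A|\le5\epsilon N$, and $|\mathcal D|\ge N^\gamma$.

*Proof*: By Markov's inequality for $\omega$ and the law of large numbers for $h$,

$$|\mathcal G|\ge(I(W)-4\epsilon-o(1))N.$$

Let $\mathcal H$ be the set of indices with $Z\le2^{-N^{\beta'}}$. By Theorem 1, $|\mathcal H|=(I(W)+o(1))N$, so $\mathcal P\subseteq\mathcal H$. By Proposition 4, $\mathcal G\subseteq\mathcal H$. Hence $|\mathcal P\setminus\mathcal G|\le|\mathcal H\setminus\mathcal G|\le5\epsilon N$.

Both $W^{w_1}$ and $W^{w_2}$ have Bhattacharyya parameter at most $8\cdot2^{-n^2}\le2^{-2n}$. Proposition 4, with $2n$ in place of $\chi$, shows that every index of $\mathcal D\cup\{i^*\}$ has $Z\le2^{-2^{h_0}}$. Here $2^{h_0}=N^{\alpha-o(1)}$ and $\alpha>1/2$. By Theorem 1, only $o(N)$ indices are this reliable, so all of them lie in $\mathcal P$.

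Finally, $|\mathcal D|\ge\binom r{h_0+4}=N^{H(\alpha)-o(1)}$. ∎

We draw the frozen vector at random. The $N$ positions split into blocks for $w$, labeled by pairs $(p,q)$ with $|p|=3$ and $|q|=r$. Independently for each block, draw its marked inputs from plan $-1$ if $p\in\{{-}{-}{-},\ {-}{-}{+}\}$, and from plan $+1$ otherwise.

The marked strings form an upward closed set under $\succeq$. Consequently the encoder restricts to a bijection between the values of $u$ at marked indices and the values of $x$ at marked positions. Freeze the marked indices to the values that produce the inputs just drawn. Choose all other frozen bits independently and uniformly.

Since the message is also uniform, the inputs at unmarked positions are independent uniform bits, given the marked ones. The variables $\lambda_w(p,q)$ are therefore independent, and each follows its plan. Probabilities below refer to the frozen vector, the message, and the channel together.

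Call $q$ *good* if all eight variables $\lambda_w(p,q)$ lie in the ranges given by Proposition 3 i). For good $q$, two of them lie in $[-\frac32T,-T]$ and six lie in $[T,\frac32T]$. By (3) and (4),

$$\lambda_{w_1}(q)\ge T-\ln8\ge T/2,\qquad\lambda_{w_2}(q)\ge3T. \tag{9}$$

Let $\mathcal E$ be the event that every $q$ is good. Then $\Pr(\mathcal E^c)\le N2^{-n^2}$.

*Proposition 6*: For large $N$, the SC decoder errs with probability at most $N2^{-N^{\beta'}}$.

*Proof*: An SC error implies $\lambda_i\le0$ for some $i\in\mathcal A$. It suffices to bound the probability of each such event by $2^{-N^{\beta'}}$.

Let $i=s\tau\in\mathcal G$, and condition on all marked inputs. The blocks for $s$ are then independent. The input of each is a uniform vector conditioned on $2^{k+1}$ of its bits. For a uniform input, $\mathbb Ee^{-\lambda_s/2}=Z(W^s)$. Thus, under the conditioning, (8) gives

$$\mathbb Ee^{-\lambda_s(q)/2}\le2^{2^{k+1}}Z(W^s)\le2^{-\chi}.$$

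Proposition 4 gives the required bound.

Now let $i\in\mathcal D\cup\{i^*\}$, and put $\theta=n^2/(16CT)\le1$. For $j=1,2$, the variables $\lambda_{w_j}(q)$ are independent over $q$ and are at least $-8CT$. By (9),

$$\mathbb Ee^{-\theta\lambda_{w_j}(q)}\le e^{-n^2/(32C)}+8\cdot2^{-n^2}e^{n^2/2}\le2^{-2n}$$

for large $n$. Proposition 4 gives $\Pr(\lambda_i\le0)\le2^{-2^{h_0}}\le2^{-N^{\beta'}}$. ∎

*Proposition 7*: Let $N$ be large. On $\mathcal E$, the true path is absent from the list after step $i^*$, for every $2\le L\le2^{N^\gamma}$.

*Proof*: Let $j$ be the last index beginning with $w$. Let $j'$ be the last index before those beginning with $w_2$. Then $j'<i^*\le j$.

Consider a path $\tilde u_1^j$ that agrees with $u$ at all indices before those beginning with $w$. By (2), fixing a path of length $j$ amounts to fixing $v_s$, for all $s\le w$ of length $|w|$, in every block for $w$. The likelihood therefore factors over these blocks, and

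$$\frac{\Pi(\tilde u_1^j)}{\Pi(u_1^j)}=\exp\Big(-\sum_{(p,q):\ e(p,q)=1}\lambda_w(p,q)\Big), \tag{10}$$

where $e(p,q)=\tilde v_w(p,q)\oplus v_w(p,q)$.

We first bound the likelihood of the true path. The extensions of $u_1^{j'}$ to length $j$ correspond to the patterns $e$ that do not depend on $p$. Summing (10) over them and using (9), we get

$$\Pi(u_1^{i^*})\le\Pi(u_1^{j'})=\Pi(u_1^j)\prod_q\big(1+e^{-\lambda_{w_2}(q)}\big)\le2\,\Pi(u_1^j). \tag{11}$$

Next, let $\tilde u_1^{i^*}$ be any path that respects the frozen bits and differs from $u$ somewhere in $\mathcal D$. Extend it to length $j$ with the true bits. By (2), its pattern has the form $e=e_1\oplus e_2$, where

- $e_1$ is supported on $p={-}{-}{-}$ and, as a function of $q$, is a nonzero word of the Reed–Muller code generated by the rows $\tau$ with $h(\tau)\ge h_0+4$;
- $e_2$ is zero or is the pattern of the index $i^*$, which has weight $8\cdot2^{h_0}$.

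The Reed–Muller code has minimum distance $16\cdot2^{h_0}$, and $\lambda_w\le-T$ on the support of $e_1$. Adding $e_2$ changes at most $8\cdot2^{h_0}$ terms of the sum in (10), each by at most $\frac32T$. That sum is therefore at most $(-16+12)2^{h_0}T$. Together with (11), this yields

$$\Pi(\tilde u_1^{i^*})\ge\Pi(\tilde u_1^j)\ge e^{4T}\,\Pi(u_1^j)>\Pi(u_1^{i^*}).$$

Since $L\le2^{|\mathcal D|}$, the list holds exactly $L$ paths just before step $i^*$. At least $L-1$ of them differ from $u$ in $\mathcal D$. They have $2(L-1)\ge L$ extensions, each strictly more likely than $u_1^{i^*}$. Hence $u_1^{i^*}$ is not kept. ∎

*Proof of Theorem 4*: By Markov's inequality and Proposition 6, there is a frozen vector for which both

$$\bar e(N,1,\mathcal A,u_{\mathcal A^c})\le3N2^{-N^{\beta'}}\qquad\text{and}\qquad\Pr(\mathcal E^c\mid u_{\mathcal A^c})\le3N2^{-n^2}.$$

For large $N$, these bounds are at most $2^{-N^\beta}$ and $2^{-n^2/2}$, respectively. Propositions 5 and 7 now give the theorem with $|\mathcal P\setminus\mathcal A|\le5\epsilon N$, for all $N$ above a threshold depending on $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly with $N$ completes the proof. No tie-breaking rule was used. ∎

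*Remark*: The condition $\gamma<1$ cannot be relaxed to $\gamma=1$. For $L\ge2^{|\mathcal A|}$, SCL is maximum-likelihood decoding and is at least as good as SC. For our codes, the error probability is thus tiny at $L=1$, close to one for $2\le L\le2^{N^\gamma}$, and tiny again at $L=2^{|\mathcal A|}$.

## V. SOME EXTENSIONS AND CONCLUSION

First, a short cyclic redundancy check does not repair the failure. Suppose that a precoder, as in [3] and [4], restricts the code of Theorem 4 to a fraction $2^{-m}$ of its messages, where $m\le n^2/4$, and that the checks are applied only to the final list. This restriction multiplies the probability of any event by at most $2^m$. The SC decoder then errs with probability at most $2^{m-N^\beta}$. For $2\le L\le2^{N^\gamma}$, the final list contains the transmitted path with probability at most $2^{-n^2/4}$.

Second, the proof of Theorem 3 uses only that a discarded path is no more likely than $L$ retained ones. It therefore applies to any step-dependent list sizes that are all at least $L$. The assumption in [4, Sec. V] that these sizes be nondecreasing is not needed.

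Third, letting $R$ tend slowly to $I(W)$ in Theorem 4 and combining it with Theorem 3 gives a characterization.

*Theorem 5*: Let $W$ be a B-DMC and fix $L\ge2$. If $W$ is LLR-symmetric, every sequence of coset codes with vanishing SC error probability also has vanishing SCL error probability. Otherwise, there is a sequence of coset codes with rates tending to $I(W)$ whose SC error probability tends to zero and whose SCL error probability tends to one.

In conclusion, the guarantee of [4] for individual frozen vectors extends to the LLR-symmetric channels. On every other B-DMC it fails for some polar subcodes, even though SC decodes them reliably. The frozen vectors responsible are rare, as Theorem 2 requires, and our construction needs very large lengths. We have not shown that the separation occurs with the full polar set or with the all-zero frozen vector, nor that the constant $1+1/L$ is optimal.
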